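\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\mathsf T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{On the Range of Normalized LQG Synthesis:\\ Two Extra Plant States Suffice for Almost Every Controller}
\author{Claude}
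\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controller reduction is often applied to controllers produced by Linear Quadratic Gaussian (LQG) synthesis, and one may hope that these have structure that general controllers lack. We ask which controllers solve a \emph{normalized} LQG problem. In this problem all weights and noise intensities are fixed, and the only datum is a minimal, strictly proper, continuous-time plant. We show that every strictly proper controller does. A controller of order $r\geq1$ with $p$ inputs and $m$ outputs is optimal for a plant of order at most $r+2\min\{m,p\}$. For an open set of controllers of full measure, order $r+2$ suffices, whatever $m$ and $p$ are. Conversely, order $r+2$ is necessary whenever the poles of the controller have a nonnegative sum, and some controllers require order at least $r+\frac12\min\{m,p\}$. In the single-input single-output (SISO) case, we also obtain a plant of order at most $r+3$ for which the given controller is optimal and no controller of lower order is even stabilizing.
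\end{abstract}

\section{Introduction}

The literature on controller reduction distinguishes two kinds of controllers. Much of the classical theory treats observer-based controllers, and above all the optimal LQG controller \cite{AL,JS}. Ren, Zheng, Fazel and Li \cite{RZFL} treat general dynamic controllers, which may be unstable, and bound the normalized LQG cost after balanced or modal truncation.

To generate examples, the authors of \cite{RZFL} work backwards. They first choose a controller $\K$ with the features to be tested, such as an unstable mode or a small Jordan block. They then compute a system $\G$ that stabilizes $\K$, and declare $\G$ to be the plant. This makes $\K$ stabilizing for $\G$, but it gives no reason for $\K$ to be a good controller. One may therefore wonder whether controllers chosen so freely could ever be the outcome of an optimal design. This leads to two questions:
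\begin{enumerate}
\item \textit{Given a controller, is there a plant for which it minimizes the normalized LQG cost?}
\item \textit{If so, how many states must that plant have?}
\end{enumerate}
No weights are available for tuning here, so the problem cannot be solved by designing a cost around the controller. A first calculation is discouraging: the optimal controller of a first-order plant is always stable.

\medskip\noindent\textbf{Our contributions.}
Let $\K$ be a strictly proper controller of order $r\geq1$ with $p$ inputs and $m$ outputs, and put $\ell=\min\{m,p\}$. Let $\nn(\K)$ be the least order of a plant whose optimal controller is $\K$. We prove that $\nn(\K)\leq r+2\ell$ for every $\K$ (Theorem~\ref{thm:all}), and that $\nn(\K)\leq r+2$ on an open set of full measure (Theorem~\ref{thm:generic}). In the other direction, $\nn(\K)\geq r+2$ if the poles of $\K$ have a nonnegative sum, and there is a controller with $\nn(\K)\geq r+\ell/2$ (Theorem~\ref{thm:lower}). Thus the number of extra states that suffices for almost every controller is exactly two. The number that suffices for every controller is exactly two when $\ell=1$, and is of order $\ell$ in general. Finally, every SISO controller is optimal for a plant of order at most $r+3$ that no controller of lower order stabilizes (Theorem~\ref{thm:irreducible}). So even for optimal controllers, no test on the controller alone can certify that reduction is possible.

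\subsection{Related work}

Inverse optimal control goes back to Kalman \cite{Kalman}, who fixed a plant and a state feedback and asked for weights that make the feedback optimal. For output feedback, the corresponding $\mathcal{H}_\infty$ question was studied in \cite{LKD}. A stabilizing controller of a given plant can, under suitable conditions, be written in observer-based form \cite{BF,AA}. The cross standard form \cite{DAC} then supplies performance channels for which that controller is optimal. In all of this work the plant is given and the criterion is chosen. Our problem has the opposite data: the criterion is given, and one unknown transfer function determines the dynamics, the disturbance path and the cost together. Unknown dynamics have been fitted statistically to observed control behavior \cite{GCY}, but we are not aware of an earlier existence theorem or order bound for our problem.

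It is well known that optimal LQG controllers can be unstable \cite{HBH} or non-minimal \cite{ZTL}. Non-minimal controllers also play a central role in the recent analysis of local minima of the LQG cost \cite{ZT}. Our results determine which transfer functions occur as optimal controllers, and how many hidden modes are needed to produce them.

The normalized problem was introduced in \cite{JS}. We use the antistable function that Glover and McFarlane \cite{GM} attach to a normalized coprime factorization. Fuhrmann and Ober studied it as the LQG symbol \cite{FO} and showed that it parametrizes the systems of a given order \cite{OF}. That parametrization, the Youla parameter, and the cancellation of unstable poles by an inner factor are all classical tools.

\subsection{Paper outline}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:symbols} expresses LQG synthesis in terms of symbols and derives a sufficient condition for $\nn(\K)\leq r+2\nu$. We verify this condition for every controller with $\nu=\ell$ in Section~\ref{sec:all}, and for almost every controller with $\nu=1$ in Section~\ref{sec:generic}. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. One limiting argument is deferred to the appendix.

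\subsection{Notation}

All transfer matrices are real rational and proper. We write $(A,B,C,D)$ for $C(sI-A)^{-1}B+D$ and omit $D$ when it is zero. The order, or degree, is the McMillan degree. We put $\Z^*(s)=\Z(-s)^\T$. A transfer matrix is \emph{stable} (\emph{antistable}) if its poles lie in the open left (right) half-plane. If $\Z$ has no imaginary poles, $\Z_-$ is the strictly proper antistable matrix for which $\Z-\Z_-$ is stable. A \emph{unit} is a square stable matrix with a stable inverse. A stable $\Theta$ is \emph{inner} if $\Theta^*\Theta=I$.

The strictly proper systems of order exactly $r$ with $p$ inputs and $m$ outputs form a smooth manifold of dimension $r(m+p)$, namely the quotient of the minimal triples by similarity \cite{Clark}. We denote it by $\Rat_r$, and use the same symbol when $m$ and $p$ are exchanged. Measure zero refers to this manifold.

\section{Preliminaries and Problem Statement}\label{sec:problem}

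\subsection{Normalized LQG control}

We adopt the setting of \cite{RZFL}. A \emph{plant} is a system
\[
\dot x=Ax+Bu+Bw,\qquad y=Cx+v,\qquad u\in\mathbb{R}^m,\quad y\in\mathbb{R}^p,
\]
where $\G=(A,B,C)$ is minimal and $w,v$ are independent standard Gaussian white noises. A \emph{controller} is a strictly proper feedback $u=\K y$. The cost is the long-run average of $\mathbb{E}(|Cx|^2+|u|^2)$. The equations
\begin{equation}\label{eq:ARE}
A^\T P+PA-PBB^\T P+C^\T C=0,\qquad A\Pi+\Pi A^\T-\Pi C^\T C\Pi+BB^\T=0
\end{equation}
have unique positive definite solutions, which are stabilizing and depend smoothly on $(A,B,C)$. The unique optimal transfer function among internally stabilizing controllers is \cite[Chapter 14]{ZDG}
\begin{equation}\label{eq:Phi}
\Phi(\G)=\big(A-BB^\T P-\Pi C^\T C,\ \Pi C^\T,\ -B^\T P\big).
\end{equation}
This realization need not be minimal.

\subsection{Problem statement}

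For a controller $\K$ of order $r\geq1$, we wish to determine
\[
\nn(\K)=\min\{\deg\G:\ \Phi(\G)=\K\},
\]
with $\min\emptyset=\infty$. Clearly $\nn(\K)\geq r$. By \eqref{eq:Phi}, we have $\Phi(\G^\T)=\Phi(\G)^\T$ and $\Phi(O_1\G O_2)=O_2^\T\Phi(\G)O_1^\T$ for constant orthogonal $O_1,O_2$. Hence $\nn(\K)$ is invariant under transposition and under orthogonal changes of inputs and outputs.

\section{LQG synthesis in terms of symbols}\label{sec:symbols}

The map $\Phi$ is not onto at fixed order. In this section we deform it, by a constant Youla parameter and a rotation of $\nu$ input-output pairs, into a map that is easier to invert. We then show that the deformation can be undone at the price of $2\nu$ plant states.

\subsection{The symbol of a system}

Let $A_c=A-BB^\T P$ and $C_0=\left[\begin{smallmatrix}C\\-B^\T P\end{smallmatrix}\right]$, and define the unit
\[
[\,\X\ \ \cG\,]=\big(A_c,\ [\,\Pi C^\T\ \ B\,],\ C_0,\ I_{p+m}\big).
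\]
Its inverse has the Hurwitz state matrix $A-\Pi C^\T C$. Let $\tilde\cG$ be the first $p$ rows of the inverse. Then $\cG$ and $\tilde\cG$ are the normalized coprime image and kernel representations of the plant on the signals $(y,u)$. In particular, $[\,\tilde\cG^*\ \ \cG\,]$ is unitary on the imaginary axis \cite[Chapter 13]{ZDG}. The \emph{symbol} of $\G$ is the stable system
\[
\rho_\G=\big(A_c,\ B,\ C(I+\Pi P)\big).
\]
The first equation in \eqref{eq:ARE} reads $A_c^\T P+PA_c+C_0^\T C_0=0$. Expanding $\cG^*\X$ with this identity gives $\cG^*\X=\rho_\G^*$. Since $\tilde\cG\X=I$, we obtain
\begin{equation}\label{eq:X}
\X=\tilde\cG^*+\cG\rho_\G^*.
\end{equation}

\begin{lemma}[\cite{OF}]\label{lem:OF}
For each $n$, the map $\G\mapsto\rho_\G$ is a diffeomorphism from $\Rat_n$ onto its subset of stable systems. If $(\hat A,\hat B,\hat C)$ is stable and minimal, with controllability and observability Gramians $W_c,W_o$, then its preimage is $(\hat A+\hat B\hat B^\T W_oM^{-1},\hat B,\hat CM^{-1})$, where $M=I+W_cW_o$.
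\end{lemma}

We apply the same construction to a controller $\K$, keeping the signals in the order $(y,u)$. This gives its normalized coprime representations $\cK$ and $\tilde\cK$, which are uniquely fixed by $\cK(\infty)=[\,I_p\ \ 0\,]^\T$ and $\tilde\cK(\infty)=[\,0\ \ I_m\,]$. Put $\R_\K=\rho_\K^*$. This is an antistable $p\times m$ matrix with the same order as $\K$, and it determines $\K$. By \eqref{eq:X}, $\tilde\cK^*+\cK\R_\K$ is stable. Since $\cK$ has a stable left inverse, any $\Z$ without imaginary poles satisfies
\begin{equation}\label{eq:RK}
\tilde\cK^*+\cK\Z\ \text{stable}\quad\Longrightarrow\quad \Z_-=\R_\K.
\end{equation}

For any stable $p\times m$ matrix $\rho$, let $\Lambda,\tL$ be units with
\begin{equation}\label{eq:factors}
\Lambda^*\Lambda=I+\rho\rho^*,\qquad \tL\tL^*=I+\rho^*\rho .
\end{equation}
They are unique up to constant orthogonal factors. With the normalization $\Lambda(\infty)\succ0$ and $\tL(\infty)\succ0$, we define
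\[
\cZ(\rho)=\Lambda^{-*}\rho\,\tL .
\]
Any other normalization gives $O_1\cZ(\rho)O_2$ with $O_1,O_2$ orthogonal, and this equals $\cZ(O_1\rho O_2)$.

\subsection{A deformation of the synthesis map}

Fix $1\leq\nu\leq\ell$. Let $E\in\mathbb{R}^{p\times m}$ have ones in its first $\nu$ diagonal positions and zeros elsewhere. For $0\leq t\leq\pi/2$, put
\[
H_p=I_p-(1-\cos t)EE^\T,\qquad H_m=I_m-(1-\cos t)E^\T E,
\]
and define $\Phi_{\nu,t}(\G)=(F,b,c)$ by
\begin{equation}\label{eq:deform}
\begin{gathered}
b=\Pi C^\T H_p+\sin t\,BE^\T,\qquad c=-\big(\sin t\,E^\T C+H_mB^\T P\big),\\
F=A_c-b\,\big(H_pC-\sin t\,EB^\T P\big).
\end{gathered}
\end{equation}
Then $\Phi_{\nu,0}=\Phi$. Let $B_1$ be the first $\nu$ columns of $B=[\,B_1\ B_2\,]$, and $C_1$ the first $\nu$ rows of $C$, with $C_2$ the remaining rows. At the other endpoint we get
\begin{equation}\label{eq:Psi}
\Psi_\nu(\G):=\Phi_{\nu,\pi/2}(\G)=\left(A-B_2B_2^\T P-\Pi C_2^\T C_2,\ \ [\,B_1\ \ \Pi C_2^\T\,],\ \ -\begin{bmatrix}C_1\\B_2^\T P\end{bmatrix}\right).
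\end{equation}
If $m=p=\nu$, this is simply $\Psi_\nu(\G)=-\G$.

\begin{lemma}\label{lem:offset}
Let $0\leq t<\pi/2$, $D=\tan t\,E$ and $\K=\Phi_{\nu,t}(\G)$. Then $\cZ(\rho_\G+D)_-=\R_\K$. For $t=0$, moreover,
\begin{equation}\label{eq:dualYoula}
\cG\tL=\tilde\cK^*+\cK\,\cZ(\rho_\G).
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=\rho_\G+D$ and $\X_D=\X+\cG D^\T=\tilde\cG^*+\cG\rho^*$. The matrix $[\,\X_D\ \ \cG\,]$ is a unit, and the last $m$ rows of its inverse are $\tilde\X_D=\cG^*-\rho^*\tilde\cG$. Thus $\tilde\X_D$ is stable, and
\[
\tilde\X_D\X_D=0,\quad \tilde\X_D\cG=I,\quad \X_D^*\X_D=\Lambda^*\Lambda,\quad \tilde\X_D\tilde\X_D^*=\tL\tL^*.
\]
Consider the orthogonal matrix
\[
O=\begin{bmatrix}H_p&\sin t\,E\\-\sin t\,E^\T&H_m\end{bmatrix}.
\]
We have $O\X_D=\big(A_c,\Pi C^\T+BD^\T,OC_0,[\,H_p^{-1}\ \ 0\,]^\T\big)$. Multiplying its lower block on the right by the inverse of its upper block gives exactly \eqref{eq:deform}. Also $\tilde\X_D(\infty)O^\T=[\,0\ \ H_m^{-1}\,]$, $\Lambda(\infty)=H_p^{-1}$ and $\tL(\infty)=H_m^{-1}$. Therefore
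\[
\cK=O\X_D\Lambda^{-1},\qquad \tilde\cK=\tL^{-1}\tilde\X_DO^\T .
\]
It follows that $\tilde\cK\,O\cG\tL=I$ and $\cK^*O\cG\tL=\Lambda^{-*}\rho\tL$. Since $[\,\tilde\cK^*\ \ \cK\,]$ is unitary on the axis, $O\cG\tL=\tilde\cK^*+\cK\cZ(\rho)$. The left side is stable, so \eqref{eq:RK} applies. For $t=0$ we have $O=I$.
\end{proof}

By Lemmas~\ref{lem:OF} and~\ref{lem:offset}, $\nn(\K)\leq n$ holds if and only if $\R_\K=\cZ(\rho)_-$ for some stable, \emph{strictly proper} $\rho$ of order at most $n$. In particular $\deg\cZ(\rho)_-\leq\deg\rho$ for such $\rho$. The next lemma lets us remove poles from $\R_\K$ by adding states to the plant.

\begin{lemma}\label{lem:inner}
Let $\rho$ be stable and strictly proper, and let $\Theta$ be $p\times p$ inner. Then $\Theta\cZ(\rho)=\cZ(\rho')$ for a stable, strictly proper $\rho'$ with $\deg\rho'\leq\deg\rho+\deg\Theta$.
\end{lemma}

\begin{proof}
Write $\Z=\cZ(\rho)$. From \eqref{eq:factors} and the identity $\Lambda^*\Lambda\rho=\rho\tL\tL^*$, we get
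\[
I+\Z\Z^*=\Lambda\Lambda^*,\qquad I+\Z^*\Z=\tL^*\tL,\qquad (I+\Z\Z^*)\Z=\Lambda\rho\tL .
\]
Put $\Z_1=\Theta\Z$, so that $\Z_1^*\Z_1=\Z^*\Z$. Choose a unit $\Lambda_1$ with $\Lambda_1\Lambda_1^*=I+\Z_1\Z_1^*$, and define $\rho_1=\Lambda_1^*\Z_1\tL^{-1}$. This matrix has two expressions,
\[
\rho_1=\Lambda_1^{-1}\Theta\Lambda\rho=\Lambda_1^*\Theta\Lambda^{-*}\rho .
\]
The first shows that $\rho_1$ is stable and strictly proper. In the second, only $\Theta$ and $\rho$ have poles in the left half-plane, so $\deg\rho_1\leq\deg\rho+\deg\Theta$. Furthermore,
\begin{align*}
\rho_1\rho_1^*&=\Lambda_1^*\Z_1(I+\Z_1^*\Z_1)^{-1}\Z_1^*\Lambda_1=\Lambda_1^*\Lambda_1-I,\\
\rho_1^*\rho_1&=\tL^{-*}\Z_1^*\Z_1(I+\Z_1^*\Z_1)\tL^{-1}=\tL\tL^*-I.
\end{align*}
So $\Lambda_1,\tL$ satisfy \eqref{eq:factors} for $\rho_1$, and $\Z_1=\Lambda_1^{-*}\rho_1\tL=\cZ(O_1\rho_1O_2)$ for suitable orthogonal $O_1,O_2$.
\end{proof}

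\subsection{Undoing the deformation}

The function $\rho_\G+D$ in Lemma~\ref{lem:offset} is not the symbol of a plant, because it does not vanish at infinity. Replacing $D$ by $D/(1+\eps s)$ repairs this with $\nu$ states, but it gives the controller $\nu$ unwanted fast modes. Lemma~\ref{lem:inner} cancels them with $\nu$ further states. A fixed point argument then removes the remaining small error. The details are in Appendix~\ref{app:rolloff}.

Call $\G_0\in\Rat_r$ a \emph{regular point} of $\Phi_{\nu,t}$ if $\Phi_{\nu,t}(\G_0)$ has order $r$ and the derivative of $\Phi_{\nu,t}$ at $\G_0$ is invertible.

\begin{proposition}\label{prop:rolloff}
Let $0<t<\pi/2$ and $D=\tan t\,E$. Let $\G_0\in\Rat_r$ be a regular point of $\Phi_{\nu,t}$, with value $\K$. For all small $\eps>0$ there is a plant $\G_\eps$ of order at most $r+2\nu$ with $\Phi(\G_\eps)=\K$. Moreover, the stable function $\cZ(\rho_{\G_\eps})-\cZ(\rho_{\G_0}+D)$ tends to zero locally uniformly in $\operatorname{Re}s>0$ as $\eps\to0$.
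\end{proposition}

\begin{corollary}\label{cor:criterion}
If $\K$ is the value of $\Psi_\nu$ at a regular point $\G_0\in\Rat_r$, then $\nn(\K)\leq r+2\nu$.
\end{corollary}

\begin{proof}
The formulas \eqref{eq:deform} are smooth in $(t,\G)$, including at $t=\pi/2$. By the implicit function theorem, for $t$ near $\pi/2$ there are regular points $\G_t\to\G_0$ of $\Phi_{\nu,t}$ with $\Phi_{\nu,t}(\G_t)=\K$. Apply Proposition~\ref{prop:rolloff} at one such $t<\pi/2$.
\end{proof}

\section{Plants for an arbitrary controller}\label{sec:all}

In this section and the next, $(F,b,c)$ is a minimal realization of $\K$. We write $b_1$ for the first $\nu$ columns of $b$ and $c_1$ for the first $\nu$ rows of $c$, and $b_2,c_2$ for the remaining ones.

\subsection{Existence of a plant}

\begin{theorem}\label{thm:all}
Every strictly proper controller of order $r\geq1$ satisfies $\nn(\K)\leq r+2\min\{m,p\}$.
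\end{theorem}

The idea is that for $\nu=\ell$, only one of the two Riccati solutions appears in \eqref{eq:Psi}. The map can then be inverted explicitly.

\begin{proof}
By transposition we may assume $p\leq m$. Take $\nu=p$, so that $b_2$ and $C_2$ are absent. Let $P\succ0$ solve $F^\T P+PF-Pbb^\T P+c^\T c=0$, and define
\begin{equation}\label{eq:inverse}
A=F+P^{-1}c_2^\T c_2,\qquad B=[\,b\ \ {-P^{-1}c_2^\T}\,],\qquad C=-c_1 .
\end{equation}
Substitution shows that $P$ solves the first equation in \eqref{eq:ARE}, and that \eqref{eq:Psi} returns $(F,b,c)$. It remains to check minimality and regularity.

The pair $(A,B)$ is controllable, because $A+B_2c_2=F$ and $(F,b)$ is controllable. For observability, put
\[
\hat A=F+P^{-1}c^\T c=-P^{-1}(F-bb^\T P)^\T P .
\]
By the first expression, $(c,\hat A)$ is observable, so $c$ is injective on each complex eigenspace of $\hat A$. By the second expression, each eigenspace has dimension at most $p$, since $(F-bb^\T P,b)$ is controllable with $p$ inputs. Hence, for real $p\times m$ matrices $V$ outside a proper algebraic set, $Vc$ is injective on every eigenspace. Choose such a $V$ of full rank, orthonormalize its rows, and complete it to an orthogonal matrix $O$. Replacing $c$ by $Oc$ changes none of $P$, $\hat A$ and $\nn(\K)$. After this replacement $(c_1,\hat A)$ is observable. So is $(C,A)$, because $A=\hat A-P^{-1}c_1^\T c_1$.

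Minimality is an open condition, and \eqref{eq:inverse} commutes with similarity. Thus \eqref{eq:inverse} defines a smooth right inverse of $\Psi_p$ near $\K$, between manifolds of equal dimension. The plant \eqref{eq:inverse} is therefore a regular point, and Corollary~\ref{cor:criterion} applies.
\end{proof}

\begin{remark}[Optimal versus general controllers]
By Theorem~\ref{thm:all}, every controller becomes an observer-based LQG controller for some plant once at most $2\ell$ hidden states are added. Optimality alone therefore restricts neither the poles, nor the Hankel singular values, nor the Jordan structure. For instance, an optimal controller can be entirely antistable, so that truncating its stable part as in \cite[Algorithm 2]{RZFL} removes nothing.
\end{remark}

\subsection{Optimal controllers that cannot be reduced}

For SISO systems, one more plant state makes the given controller irreducible.

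\begin{theorem}\label{thm:irreducible}
Let $\K$ be a strictly proper SISO controller of order $r\geq1$. There is a plant $\G$ of order at most $r+3$ such that $\Phi(\G)=\K$ and no controller of order less than $r$ internally stabilizes $\G$.
\end{theorem}

\begin{proof}
Choose $a>0$ and a closed disc $\mathcal{D}$ about $a$, contained in the open right half-plane and free of poles of $\R_\K$ and $\tilde\cK^*$. Let $\theta(s)=(a-s)/(a+s)$. If $\R_\K=(A_R,B_R,C_R)$ is minimal, let $\K_0\in\Rat_r$ be the controller with $\R_{\K_0}=(A_R,\theta(A_R)^{-1}B_R,C_R)$. Then $(\theta\R_{\K_0})_-=\R_\K$.

Here $\Psi_1(\G)=-\G$. As in Corollary~\ref{cor:criterion}, there are regular points $\G_t\to-\K_0$ with $\Phi_{1,t}(\G_t)=\K_0$ as $t\uparrow\pi/2$. Put $\tau=\tan t$, and let $\chi_t$ be the monic denominator of $\rho_{\G_t}$. Then $\chi_t\to\chi$, where the zeros of $\chi^*$ are the poles of $\R_\K$. Let $\Lambda=\tL$ be the normalized factor \eqref{eq:factors} of $\rho_{\G_t}+\tau$. The polynomial $\chi_t\Lambda/\tau$ is the Hurwitz spectral factor of a polynomial tending to $\chi\chi^*$, so it tends to $\chi$. Consequently
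\[
\tau^{-1}\cZ(\rho_{\G_t}+\tau)=(\Lambda/\Lambda^*)(1+\rho_{\G_t}/\tau)\longrightarrow1\quad\text{uniformly on }\mathcal{D}.
\]
Apply Proposition~\ref{prop:rolloff} with $\eps$ small enough in terms of $t$, and then Lemma~\ref{lem:inner} with $\Theta=\theta$. Along a sequence $t_j\uparrow\pi/2$, this gives plants $\G^{(j)}$ of order at most $r+3$ such that
\[
\Phi(\G^{(j)})=\K,\qquad \Z_j/\tau_j\to\theta\ \text{ uniformly on }\mathcal{D},\qquad\text{where }\Z_j=\cZ(\rho_{\G^{(j)}}).
\]

Suppose that each $\G^{(j)}$ is stabilized by a controller $v_j/w_j$, where $v_j,w_j$ are coprime polynomials of degree less than $r$. Scale the coefficient vector of $(v_j,w_j)$ to unit length, and pass to a subsequence with limit $(v,w)\neq(0,0)$. By \eqref{eq:dualYoula}, the function
\[
u_j=[\,-v_j\ \ w_j\,]\,(\tilde\cK^*+\cK\Z_j)
\]
equals the closed-loop characteristic polynomial, times a unit, divided by a Hurwitz polynomial. So it has no zero in $\mathcal{D}$. On the other hand, $u_j/\tau_j\to\theta\,[\,-v\ \ w\,]\cK$ uniformly on $\mathcal{D}$. This limit vanishes at $a$. It is not identically zero, since otherwise $\K=v/w$ would have order less than $r$. This contradicts Hurwitz's theorem on zeros of uniform limits.
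\end{proof}

\begin{remark}[The role of the plant in reduction guarantees]
The guarantee in \cite[Theorem 2]{RZFL} assumes that the truncation error is smaller than $1/\|(I-\G\K)^{-1}\G\|_{\mathcal{H}_\infty}$. Theorem~\ref{thm:irreducible} shows that such plant-dependent information cannot be replaced by optimality together with a condition on $\K$ alone. The theorem applies however small the trailing Hankel singular values of $\K$ are, and however nearly its poles and zeros cancel.
\end{remark}

\section{Two extra states for almost every controller}\label{sec:generic}

The construction in Theorem~\ref{thm:all} spends two states on each of $\ell$ channels. We now show that a single channel is almost always enough.

\begin{theorem}\label{thm:generic}
For all $m,p,r\geq1$, there is an open subset of $\Rat_r$, with complement of measure zero, on which $\nn(\K)\leq r+2$.
\end{theorem}

Take $\nu=1$. Inverting $\Psi_1$ leads to two coupled Riccati equations for $T=P^{-1}$ and $S=\Pi^{-1}$:
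\begin{align}
FT+TF^\T+Tc^\T cT-bb^\T+(I+TS)b_2b_2^\T(I+ST)&=0,\label{eq:I}\\
SF+F^\T S+Sbb^\T S-c^\T c+(I+ST)c_2^\T c_2(I+TS)&=0.\label{eq:II}
\end{align}
We show that these always have a positive semidefinite solution, and that a singular solution can occur only for an exceptional set of controllers.

\begin{proof}
\emph{Step 1: a positive definite solution gives a preimage under $\Psi_1$.} Given $S,T\succ0$ satisfying \eqref{eq:I}--\eqref{eq:II}, put
\[
A=F+Tc_2^\T c_2+b_2b_2^\T S,\qquad B=[\,b_1\ \ {-Tc_2^\T}\,],\qquad C=\begin{bmatrix}-c_1\\b_2^\T S\end{bmatrix}.
\]
Then \eqref{eq:I} and \eqref{eq:II} become
\[
AT+TA^\T-BB^\T+TC^\T CT=0,\qquad SA+A^\T S-C^\T C+SBB^\T S=0 .
\]
These are \eqref{eq:ARE} for $P=T^{-1}$ and $\Pi=S^{-1}$, and \eqref{eq:Psi} returns $(F,b,c)$.

To check minimality, suppose that $z\neq0$ satisfies $\bar z^\T A=\lambda\bar z^\T$ and $\bar z^\T B=0$. The Riccati equations give
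\[
2\operatorname{Re}\lambda\ \bar z^\T Tz=-|CTz|^2,\qquad 2\operatorname{Re}\lambda\ \bar z^\T\Pi z=|C\Pi z|^2 .
\]
Hence $C\Pi z=0$. By \eqref{eq:Psi}, we then have $\bar z^\T F=\lambda\bar z^\T$ and $\bar z^\T b=0$, which contradicts the minimality of $(F,b,c)$. Observability follows in the same way.

\emph{Step 2: a positive semidefinite solution exists.} Let $0<\eta\leq1$, and replace the right sides of \eqref{eq:I} and \eqref{eq:II} by $\eta I$. For fixed $S\succeq0$, put $F_S=F+b_2b_2^\T S$. The first equation is then
\[
F_ST+TF_S^\T+T(c^\T c+Sb_2b_2^\T S)T=b_1b_1^\T+\eta I .
\]
This is the filter equation in \eqref{eq:ARE} for the minimal triple with state matrix $-F_S$, input matrix $[\,b_1\ \ \sqrt\eta I\,]$ and output matrix $[\,c^\T\ \ Sb_2\,]^\T$. It has a unique solution $T(S)\succ0$, which is continuous in $S$.

This solution satisfies $FT+TF^\T+Tc^\T cT\preceq bb^\T+I$. Choose $L$ so that $F_L=-F-Lc$ is Hurwitz. Completing the square gives
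\[
F_LT+TF_L^\T\succeq-(LL^\T+bb^\T+I).
\]
Hence $T(S)\preceq\bar T$, where $\bar T$ solves the corresponding Lyapunov equation. The matrix $\bar T$ depends on neither $S$ nor $\eta$. By symmetry, the second equation defines a continuous map $T\mapsto S(T)$ with $0\prec S(T)\preceq\bar S$. Brouwer's theorem gives a fixed point of $S\mapsto S(T(S))$ in $\{0\preceq S\preceq\bar S\}$. Letting $\eta\to0$ along a subsequence, we obtain a solution $S,T\succeq0$ of \eqref{eq:I}--\eqref{eq:II}.

\emph{Step 3: singular solutions are exceptional.} Let $\mathcal{V}$ be the semialgebraic set of all $(S,T,F,b,c)$ that satisfy \eqref{eq:I}--\eqref{eq:II} with $S,T\succeq0$ and $\det(ST)=0$. We bound its dimension, using the standard rules for dimensions of images and fibers of semialgebraic maps \cite{BCR}. The group $GL_r(\mathbb{R})$ acts on $\mathcal{V}$ by
\[
(S,T,F,b,c)\mapsto(g^{-\T}Sg^{-1},\ gTg^\T,\ gFg^{-1},\ gb,\ cg^{-1}).
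\]
Every pair $S,T\succeq0$ can be brought to the form \cite[Chapter 3]{ZDG}
\[
T=\diag(\Sigma,I,0,0),\qquad S=\diag(\Sigma,0,I,0),\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_k)\succ0 .
\]
The stabilizer of $(S,T)$ has Lie algebra $\mathfrak{h}=\{Y:\ YT+TY^\T=0,\ SY+Y^\T S=0\}$. Split the pairs into finitely many classes according to the four block sizes and $h=\dim\mathfrak{h}$. Each orbit has dimension $r^2-h$, so each class has dimension at most $k+r^2-h$.

Now fix a singular pair in the above form. For $i\leq k$, subtract the $(i,i)$ entry of \eqref{eq:II} from that of \eqref{eq:I} and divide by $1+\sigma_i^2$. The matrix $F$ drops out, leaving
\[
(c_1e_i)^2-(b_1^\T e_i)^2+\sigma_i^2\big(|b_2^\T e_i|^2-|c_2e_i|^2\big)=0 .
\]
There is also an index $j>k$ with $Te_j=0$ or $Se_j=0$. In the first case, the $(j,j)$ entry of \eqref{eq:I} gives $b_1^\T e_j=0$. In the second case, \eqref{eq:II} gives $c_1e_j=0$. These $k+1$ equations are nontrivial and involve disjoint sets of variables. They confine $(b,c)$ to a set of dimension at most $r(m+p)-k-1$.

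For fixed $(S,T,b,c)$, equations \eqref{eq:I}--\eqref{eq:II} are affine in $F$, and their homogeneous solution space is exactly $\mathfrak{h}$. Adding the three contributions, we get
\[
\dim\mathcal{V}\leq(k+r^2-h)+\big(r(m+p)-k-1\big)+h=r^2+r(m+p)-1 .
\]
The projection of $\mathcal{V}$ to the triples $(F,b,c)$ therefore has measure zero. It is invariant under similarity, so its minimal members form a null set in $\Rat_r$.

\emph{Step 4: conclusion.} By Steps 1--3, almost every $\K\in\Rat_r$ is a value of $\Psi_1$ on $\Rat_r$. By Sard's theorem, almost every $\K$ is a value at a regular point. The set of such values is open, and Corollary~\ref{cor:criterion} applies to each of them.
\end{proof}

\section{Lower bounds on the plant order}\label{sec:lower}

We now show that the number two cannot be lowered, and that Theorem~\ref{thm:generic} does not extend to all controllers when $\ell\geq5$.

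\begin{theorem}\label{thm:lower}
Let $\K$ be a strictly proper controller of order $r\geq1$.
\begin{enumerate}
\item[(a)] If the sum of the poles of $\K$, counted with multiplicity, is nonnegative, then $\nn(\K)\geq r+2$.
\item[(b)] If $\K=\frac{1}{s-1}\left[\begin{smallmatrix}I_\ell&0\\0&0\end{smallmatrix}\right]$, so that $r=\ell$, then $\nn(\K)\geq r+\ell/2$.
\end{enumerate}
\end{theorem}

Both parts follow by compressing the Riccati equations of the plant to a minimal realization of the controller. The hidden modes enter only through terms of low rank.

\begin{lemma}\label{lem:compress}
Let $\G$ have order $n$, and let $(F,b,c)$ be a minimal realization of $\Phi(\G)$ of order $r\geq1$. There are integers $h_1,h_3\geq0$ with $h_1+h_3=n-r$, matrices $S,T\succ0$, and matrices $\Delta,\Delta'$ with $\rank\Delta\leq h_1$ and $\rank\Delta'\leq h_3$, such that
\begin{align}
FT+TF^\T+Tc^\T cT+NN^\T&=bb^\T,& N&=b+T(Sb+\Delta),\label{eq:c1}\\
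SF+F^\T S+Sbb^\T S+N'N'^\T&=c^\T c,& N'&=c^\T+S(Tc^\T+\Delta').\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Let $(\bar F,\bar b,\bar c)$ be the realization \eqref{eq:Phi}. The first equation in \eqref{eq:ARE} is equivalent to
\begin{equation}\label{eq:full}
\bar F^\T P+P\bar F+\bar c^\T\bar c+C^\T C+P\bar bC+C^\T\bar b^\T P=0,\qquad\text{where }C=\bar b^\T\Pi^{-1}.
\end{equation}
Use the Kalman decomposition to choose coordinates with blocks of sizes $h_1,r,h_3$ such that $\bar F$ is block upper triangular with middle block $F$, the last block of $\bar b$ and the first block of $\bar c$ vanish, and their middle blocks are $b$ and $c$. For $M\succ0$, define
\[
\iota_Mx=(-M_{11}^{-1}M_{12}x,\ x,\ 0),\qquad \hat M=\iota_M^\T M\iota_M=M_{22}-M_{21}M_{11}^{-1}M_{12}.
\]
If $z_3=0$, then $\iota_M^\T Mz=\hat Mz_2$. Hence $\iota_P^\T P\bar F\iota_P=\hat PF$, $\iota_P^\T P\bar b=\hat Pb$ and $\bar c\,\iota_P=c$.

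Put $T=\hat P^{-1}$ and $S=\widehat{\Pi^{-1}}$. The range of $\iota_P-\iota_{\Pi^{-1}}$ lies in the first block. Thus
\[
(C\iota_P)^\T=\iota_P^\T\Pi^{-1}\bar b=Sb+\Delta,\qquad\rank\Delta\leq h_1 .
\]
Multiplying \eqref{eq:full} by $T\iota_P^\T$ on the left and by $\iota_PT$ on the right gives \eqref{eq:c1}.

Now apply the same argument to $\G^\T=(A^\T,-C^\T,-B^\T)$, whose controller is $(\bar F^\T,\bar c^\T,\bar b^\T)$. The roles of $P$ and $\Pi$ are exchanged, as are blocks $1$ and $3$. The block inversion formula gives
\[
\hat M^{-1}=(M^{-1})_{22}-(M^{-1})_{23}\big((M^{-1})_{33}\big)^{-1}(M^{-1})_{32}.
\]
So the same two matrices $S,T$ appear, with their roles exchanged. This proves \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\K=\Phi(\G)$, where $\G$ has order $n$.

(a) If $n\leq r+1$, then $h_1=0$ or $h_3=0$. By symmetry, assume $h_1=0$, so that $\Delta=0$. Multiply \eqref{eq:c1} by $T^{-1}$ and take the trace:
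\[
2\tr F+\tr(cTc^\T)+\tr(b^\T STSb)+2\tr(b^\T Sb)=0 .
\]
Hence $\tr F<0$.

(b) Take $F=I$ and $bb^\T=c^\T c=I$. Then \eqref{eq:c1} reads $2T+T^2+NN^\T=I$, so $\|N\|\leq1$ and $\|T\|\leq\frac12$. Likewise $\|S\|\leq\frac12$. Since $NN^\T-I=N(N-b)^\T+(N-b)b^\T$, we have
\[
2T+T^2+N(b^\T S+\Delta^\T)T+T(Sb+\Delta)b^\T=0 .
\]
The conditions $\Delta^\T Tx=0$ and $\Delta b^\T x=0$ define a subspace of codimension at most $2h_1$. On this subspace,
\[
(2I+T+Nb^\T S)Tx=-TSx,\qquad\text{and therefore}\qquad |Tx|\leq\tfrac12|Sx| .
\]
In the same way, \eqref{eq:c2} gives $|Sx|\leq\frac12|Tx|$ on a subspace of codimension at most $2h_3$. Since $S,T\succ0$, the two subspaces meet only at zero. Thus $\ell=r\leq2(h_1+h_3)=2(n-r)$.
\end{proof}

\begin{corollary}
For all $m,p,r\geq1$, almost every $\K\in\Rat_r$ whose poles have a positive sum satisfies $\nn(\K)=r+2$. If $\min\{m,p\}=1$, this equality holds for every $\K\in\Rat_r$ whose poles have a nonnegative sum.
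\end{corollary}

\section{A numerical example}\label{sec:example}

Consider the antistable controller $\K=-4/(s-3)$. By Theorem~\ref{thm:lower}, it is not optimal for any plant of order one or two. By Theorem~\ref{thm:all}, it is optimal for some plant of order three. One such plant is
\[
\G=\frac{g}{d},\qquad g=\tfrac12(25s^2-42s+101),\qquad d=s^3+7s^2-15s+59 .
\]
This can be checked by hand. With $q=s^2+2s+5$ and $\varphi=\sqrt{965}/2$, we have
\[
dd^*+gg^*=qq^*(\varphi^2-s^2),\qquad (s-3)d+4g=q^2 .
\]
By the first identity, the regulator and the Kalman filter both have characteristic polynomial $q(s)(s+\varphi)$. The full-order LQG controller $v/w$ is therefore given by the unique solution of
\[
dw-gv=q^2(s+\varphi)^2,\qquad w\text{ monic of degree }3,\quad\deg v\leq2 .
\]
By the second identity, this solution is $w=(s-3)(s+\varphi)^2$ and $v=-4(s+\varphi)^2$. The two fast stable modes cancel, leaving $\Phi(\G)=\K$.

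\section{Conclusion}\label{sec:conclusion}

We have shown that normalized LQG synthesis produces every strictly proper controller. Two extra plant states suffice for almost every controller, and they are necessary on an open set. Two matters remain open. First, for $\ell>1$ we have located the worst-case number of extra states only between $\max\{2,\ell/2\}$ and $2\ell$. Second, our plants have two time scales, and the proofs give no bound on their optimal cost or stability margin. It would be useful for controller reduction to know which controllers remain possible when these quantities are prescribed.

\appendix

\section{Technical proofs}

\subsection{Convergence of spectral factors}

The following lemma allows the degree to drop in the limit. Convergence of polynomials is coefficientwise.

\begin{lemma}\label{lem:limit}
Let $\rho_j=N_j/\chi_j$ be stable, where the polynomial matrices $N_j$ and the Hurwitz polynomials $\chi_j$ have bounded degree. Suppose that $N_j\to N$ and $\chi_j\to\chi\neq0$, and that $\rho=N/\chi$ is proper and stable. Let $\Lambda_j,\tL_j$ be any units satisfying \eqref{eq:factors} for $\rho_j$. Then $\chi_j\Lambda_j$ and $\chi_j\tL_j$ are polynomial. Along a subsequence they converge to $\chi\Lambda$ and $\chi\tL$, where $\Lambda,\tL$ are units satisfying \eqref{eq:factors} for $\rho$. Along this subsequence, $\Lambda_j^{-*}\rho_j\tL_j\to\Lambda^{-*}\rho\tL$ locally uniformly in $\operatorname{Re}s>0$, away from the zeros of $\det(\chi\Lambda)^*$.
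\end{lemma}

\begin{proof}
We have $\chi_j\Lambda_j=\Lambda_j^{-*}(\chi_jI+N_j\rho_j^*)$. The left side has no finite poles in $\operatorname{Re}s\geq0$, and the right side has none in $\operatorname{Re}s\leq0$. So $Q_j=\chi_j\Lambda_j$ is polynomial, of degree at most $\deg\chi_j$. Since $Q_j^*Q_j=\chi_j^*\chi_jI+N_jN_j^*$, its coefficients are bounded.

Let $Q$ be a subsequential limit, and put $\Lambda=Q/\chi$. Then $\Lambda^*\Lambda=I+\rho\rho^*$, so $\Lambda$ and $\Lambda^{-1}$ are bounded on the imaginary axis. By Hurwitz's theorem, neither $\chi$ nor $\det Q$ vanishes in $\operatorname{Re}s>0$. Thus $\Lambda$ is a unit. The argument for $\tL$ is symmetric. The last claim follows from $\Lambda_j^{-*}=\chi_j^*(Q_j^*)^{-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rolloff}}\label{app:rolloff}

We use two standard facts. Suppose rational matrices converge uniformly on a closed contour that contains no pole of the limit. Then the sums of their principal parts inside the contour converge, by Cauchy's formula. Moreover, the degree of this sum is lower semicontinuous, being the rank of the block Hankel matrix of contour moments. Second, if these sums and their limit all have the same degree $k$, they converge in $\Rat_k$.

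\emph{Step 1: setup.} Put $\rho^\circ=\rho_{\G_0}$ and $f(\rho)=\cZ(\rho+D)_-$. By Lemmas~\ref{lem:OF} and~\ref{lem:offset}, $f$ is a diffeomorphism from a neighborhood of $\rho^\circ$ in $\Rat_r$ onto a neighborhood of $\R_\K$. Fix a closed coordinate ball $\mathcal{B}$ centered at $\rho^\circ$ in this neighborhood. For $\rho\in\mathcal{B}$, let $\chi$ be its monic pole polynomial. For $0\leq\eps\leq1$, put
\[
\rho_\eps=\rho+\frac{D}{1+\eps s}.
\]
Let $\Lambda_\eps,\tL_\eps$ be factors \eqref{eq:factors} of $\rho_\eps$. Normalize them at infinity when $\eps=0$. For $\eps>0$, use the polar decomposition to normalize them by
\[
\Lambda_\eps(1)\Lambda_0(1)^{-1}\succ0,\qquad \tL_0(1)^{-1}\tL_\eps(1)\succ0 .
\]
These conditions determine the factors uniquely. Hence, by Lemma~\ref{lem:limit}, the polynomials $(1+\eps s)\chi\Lambda_\eps$ and $(1+\eps s)\chi\tL_\eps$ are continuous in $(\rho,\eps)\in\mathcal{B}\times[0,1]$.

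Put $\Z_\eps=\Lambda_\eps^{-*}\rho_\eps\tL_\eps$. For $\eps>0$, we have $\Z_\eps=\cZ(O_1\rho_\eps O_2)$ for some orthogonal $O_1,O_2$, and $\rho_\eps$ is strictly proper of order at most $r+\nu$. Therefore
\begin{equation}\label{eq:degree}
\deg(\Z_\eps)_-\leq r+\nu .
\end{equation}

\emph{Step 2: slow poles.} The polynomial $\det(\chi\Lambda_0)^*$ has a fixed degree and a fixed leading coefficient, and its zeros lie in $\operatorname{Re}s>0$. By compactness, one circle $\mathcal{C}_1$ in $\operatorname{Re}s>0$, centered on the real axis, encloses these zeros for all $\rho\in\mathcal{B}$. As $\eps\to0$, we have $\Z_\eps\to\Z_0$ uniformly on $\mathcal{C}_1\times\mathcal{B}$. Let $\R^{\mathrm{s}}_\eps$ be the sum of the principal parts of $\Z_\eps$ inside $\mathcal{C}_1$. It tends to $f(\rho)$ uniformly on $\mathcal{B}$, so it has degree at least $r$ for small $\eps$.

\emph{Step 3: fast poles.} Rescale the frequency. The function $\rho_\eps(s/\eps)$ has denominator $\eps^r\chi(s/\eps)(1+s)$, which tends to $s^r(1+s)$. The corresponding numerator tends to $s^rD$. Lemma~\ref{lem:limit} thus applies along any sequence $(\rho_j,\eps_j)$ with $\rho_j\in\mathcal{B}$ and $\eps_j\to0$. Along a subsequence, $\Z_{\eps_j}(s/\eps_j)$ converges, up to constant orthogonal factors, to
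\[
\cZ\Big(\frac{D}{1+s}\Big)=\frac{(1-s)(\varphi+s)}{(\varphi-s)(1+s)^2}\,D,\qquad\varphi=\frac1{\cos t}>1 .
\]
The convergence is uniform on a fixed circle $\mathcal{C}_2$ about $\varphi$ in $\operatorname{Re}s>1$. The limit has a pole of degree $\nu$ at $\varphi$. Let $\R^{\mathrm{f}}_\eps$ be the sum of the principal parts of $\Z_\eps$ inside $\eps^{-1}\mathcal{C}_2$. For all small $\eps$ and all $\rho\in\mathcal{B}$, it follows that $\Z_\eps$ has no pole on this circle and that $\deg\R^{\mathrm{f}}_\eps\geq\nu$. Comparing with \eqref{eq:degree}, we conclude that
\[
(\Z_\eps)_-=\R^{\mathrm{s}}_\eps+\R^{\mathrm{f}}_\eps,\qquad\deg\R^{\mathrm{s}}_\eps=r,\qquad\deg\R^{\mathrm{f}}_\eps=\nu .
\]
For fixed small $\eps$, both summands are continuous in $\rho$.

\emph{Step 4: cancellation.} Let $(A_f,B_f,C_f)$ be a minimal realization of $\R^{\mathrm{f}}_\eps$, and let $Y\succ0$ solve $A_f^\T Y+YA_f=C_f^\T C_f$. The matrix
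\[
\Theta(s)=I-C_fY^{-1}(sI+A_f^\T)^{-1}C_f^\T
\]
is inner of degree $\nu$, and $\Theta\R^{\mathrm{f}}_\eps=C_fY^{-1}(sI+A_f^\T)^{-1}YB_f$ is stable. It does not depend on the chosen realization, and it is continuous in $\rho$. Put $\Theta_\eps=\Theta(0)^{-1}\Theta$, which is again inner.

The function $\Theta_\eps(s/\eps)$ has norm one on the imaginary axis. Its monic pole polynomial has degree $\nu$, with zeros inside $-\mathcal{C}_2$. Its numerator thus has bounded coefficients, so the function is bounded on $|s|\leq\frac12$, uniformly in $\rho$ and $\eps$. By Cauchy's estimate, $\Theta_\eps(s)=I+O(\eps)$ on bounded sets, uniformly in $\rho$. Define
\[
f_\eps(\rho)=(\Theta_\eps\Z_\eps)_-=(\Theta_\eps\R^{\mathrm{s}}_\eps)_- .
\]
This has degree at most $r$, and it tends to $f(\rho)$ uniformly on $\mathcal{B}$. Hence, for small $\eps$, $f_\eps$ is a continuous map from $\mathcal{B}$ to $\Rat_r$.

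\emph{Step 5: exact solution.} Identify $\mathcal{B}$ with a ball centered at $\rho^\circ=0$. For small $\eps$, the map $\rho\mapsto\rho-f^{-1}(f_\eps(\rho))$ is defined and continuous on $\mathcal{B}$, and it tends uniformly to zero as $\eps\to0$. By Brouwer's theorem it has a fixed point $\rho(\eps)$, and $\rho(\eps)\to\rho^\circ$. At this point $f_\eps(\rho(\eps))=f(\rho^\circ)=\R_\K$.

By Lemmas~\ref{lem:inner} and~\ref{lem:OF}, the corresponding function $\Theta_\eps\Z_\eps$ equals $\cZ(\rho_{\G_\eps})$ for a plant $\G_\eps$ of order at most $(r+\nu)+\nu$. Lemma~\ref{lem:offset} with $t=0$ gives $\R_{\Phi(\G_\eps)}=\R_\K$, and hence $\Phi(\G_\eps)=\K$.

Finally, $\Theta_\eps\Z_\eps-\cZ(\rho^\circ+D)$ is stable, since both terms have antistable part $\R_\K$. It tends to zero uniformly on every circle in $\operatorname{Re}s>0$ that encloses $\mathcal{C}_1$. By the maximum principle, it tends to zero locally uniformly in $\operatorname{Re}s>0$. \qed

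\end{document}
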